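\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\B}{\mathbb{B}^n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A Short Convergence Proof for the Poincar\'e Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical data is often embedded in a hyperbolic space and must then be classified there. Pan, Chien, Tabaghi, Peng and Milenkovic gave a perceptron for the Poincar\'e ball and bounded its number of updates on data separable with a margin. Their proof imports a closed formula for the distance from a point to a Poincar\'e hyperplane, and it solves an extremal problem for M\"obius addition. We prove the same bound, with the same constant and hypotheses, without either ingredient. After moving the reference point to the origin, we bound the length of an update by the triangle inequality, and its progress by comparing the data point with its Euclidean mirror image. The classical perceptron count then finishes the proof. The argument needs no auxiliary lemma and never expands a M\"obius sum.
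\end{abstract}

\section{Introduction}
Trees embed in the hyperbolic plane with arbitrarily small distortion~\cite{sarkar}, which has made the Poincar\'e ball a common choice for representing hierarchies~\cite{nickel}. The most basic online learner for such data is the \emph{Poincar\'e perceptron} of~\cite{chien,pan}. Its convergence theorem~\cite[Theorem~IV.1]{pan} concerns points of norm at most $R<1$ that are separated with margin $\varepsilon$ by a hyperplane through a reference point $p$. It bounds the number of updates in terms of $R$, $\|p\|$ and $\varepsilon$ alone.

The Euclidean version of this theorem takes a few lines to prove~\cite{novikoff,block}. In the Poincar\'e ball, nearly all of the work goes into two preliminary estimates: an update must not be too long, and it must advance far enough along the normal of the separating hyperplane. Can these estimates be made as short as the Euclidean argument they prepare?

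We show that they can. A hyperbolic translation takes $p$ to the origin, where the separating hyperplane becomes flat and an ordinary Euclidean reflection becomes an isometry. A point at distance at least $\varepsilon$ from the hyperplane is at distance at least $2\varepsilon$ from its mirror image. Written out with the formula for the distance between two points, this statement \emph{is} the estimate on progress. The estimate on length is the triangle inequality.

Section~\ref{sec:related} describes the earlier proof and the sources of the ideas we use. Section~\ref{sec:review} lists the geometric background. Section~\ref{sec:main} states the algorithm and the theorem, gives the proof, and discusses its sharpness.

\section{Relevance and Related Work}\label{sec:related}
The only earlier proof of the theorem that we know is the one in~\cite{chien,pan}. It obtains the two estimates as follows.

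For progress, it starts from the point-to-hyperplane distance formula of Ganea, B\'ecigneul and Hofmann~\cite[Theorem~5]{ganea} and rewrites it in tangent coordinates~\cite[Lemma~IV.1]{pan}. That formula has its own appendix in~\cite{ganea}, which constructs orthogonal projections onto geodesics, applies hyperbolic trigonometry, and minimizes over the hyperplane. For length, the proof computes $\|a\oplus b\|^2$ for general vectors, maximizes it over the norm and direction of $b$~\cite[Lemma~IV.2]{pan}, and evaluates a second M\"obius sum at the maximizer. We use none of these results. Each of the two chains is replaced by one displayed inequality, namely~\eqref{eq:mirror} for progress and~\eqref{eq:triangle} for length.

The devices we use are classical. Halving the distance to a reflected point is how Bdeir, Schwethelm and Landwehr~\cite[Appendix~B.2]{bdeir} compute distances to hyperplanes in the hyperboloid model, and they credit the approach to Cho, DeMeo, Peng and Berger~\cite{cho}. This is the closest precedent for our progress estimate. Tabaghi et al.~\cite{tabaghi} reach the same hyperboloid formula by constrained optimization. To apply either derivation to the Poincar\'e perceptron, one must also carry points, normals and hyperplanes from one model to the other. Reflecting at the center of the ball avoids that conversion. The bound on $\|(-p)\oplus x\|$ in~\eqref{eq:triangle} is known in gyrovector theory as the gyrotriangle inequality~\cite{ungar}, and the final count is due to Novikoff~\cite{novikoff} and Block~\cite{block}. Our contribution is the short route through these ideas, with every step proved below.

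\section{Review of Hyperbolic Spaces}\label{sec:review}
Throughout, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product. As in~\cite{pan}, the curvature is $-1$.

\textbf{The Poincar\'e ball model.} Let $\B=\{x\in\mathbb{R}^n:\|x\|<1\}$ and $\sigma_x=2/(1-\|x\|^2)$. A path $\gamma$ in $\B$ has length $\int\sigma_{\gamma(t)}\|\dot\gamma(t)\|\,dt$, and $d(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. By this definition, $d$ satisfies the triangle inequality and is preserved by orthogonal linear maps.

We use two textbook facts about the model~\cite[Section~4.5]{ratcliffe}. The first is the distance formula
\begin{equation}\label{eq:dist}
\cosh d(x,y)=1+\tfrac12\,\sigma_x\sigma_y\|x-y\|^2,
\end{equation}
which at the origin reads $d(0,x)=2\tanh^{-1}\|x\|$. The second concerns M\"obius addition,
\begin{equation*}
a\oplus x=\frac{(1+2\ip{a}{x}+\|x\|^2)\,a+(1-\|a\|^2)\,x}{1+2\ip{a}{x}+\|a\|^2\|x\|^2}.
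\end{equation*}
For every $p\in\B$, the \emph{translation} $x\mapsto(-p)\oplus x$ is an isometry of $\B$ onto itself that sends $p$ to $0$.

The algorithm is specified through the logarithmic map, given by $\log_p(p)=0$ and, for $x\neq p$,
\begin{equation}\label{eq:log}
\log_p(x)=\frac{2}{\sigma_p}\tanh^{-1}(\|u\|)\frac{u}{\|u\|},\quad u=(-p)\oplus x.
\end{equation}

\section{Classification in Hyperbolic Spaces}\label{sec:main}
\subsection{Classification with Poincar\'e Hyperplanes}
Fix a reference point $p\in\B$. The Poincar\'e hyperplane through $p$ with normal $w\in\mathbb{R}^n\setminus\{0\}$ is~\cite{ganea}
\begin{equation}\label{eq:H}
H_{w,p}=\{x\in\B:\ip{(-p)\oplus x}{w}=0\}.
\end{equation}
Consider data $(x_i,y_i)\in\B\times\{\pm1\}$, $1\le i\le N$. To a point $x_i\ne p$, Pan et al.\ attach the vector $v_i=\log_p(x_i)$ and the positive weight
\begin{equation*}
\eta_i=\frac{2\tanh(\sigma_p\|v_i\|/2)}{\left(1-\tanh^2(\sigma_p\|v_i\|/2)\right)\|v_i\|}.
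\end{equation*}
Put $u_i=(-p)\oplus x_i$. By~\eqref{eq:log}, $v_i$ has the direction of $u_i$, and $\tanh(\sigma_p\|v_i\|/2)=\|u_i\|$. The weighted vector is therefore
\begin{equation}\label{eq:z}
z_i:=\eta_iv_i=\frac{2u_i}{1-\|u_i\|^2}=\sigma_{u_i}u_i.
\end{equation}

\subsection{The Poincar\'e Perceptron}
The algorithm~\cite[Algorithm~1]{pan} starts from $w=0$. Given a point $x_i$, it predicts $\operatorname{sgn}\ip{w}{v_i}$. If the prediction differs from $y_i$, it performs the update
\begin{equation}\label{eq:update}
w\leftarrow w+\eta_iy_iv_i=w+y_iz_i.
\end{equation}
Points may arrive in any order and may repeat, and any convention for $\operatorname{sgn}(0)$ is allowed.

\begin{assumption}\label{asp}
There are $w^\star\in\mathbb{R}^n$, $\varepsilon>0$ and $R<1$ such that, for every $i$,
\begin{align}
&y_i\ip{\log_p(x_i)}{w^\star}>0,\label{a:sign}\\
&d(x_i,H_{w^\star,p})\ge\varepsilon,\label{a:margin}\\
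&\|x_i\|\le R.\label{a:radius}
\end{align}
\end{assumption}

This is Assumption~IV.1 of~\cite{pan}. Condition~\eqref{a:sign} forces $x_i\ne p$ and $w^\star\neq0$, so we may rescale to $\|w^\star\|=1$.

\begin{theorem}[Theorem~IV.1 of~\cite{pan}]\label{thm}
Suppose that Assumption~\ref{asp} holds, and let $R_p=\frac{\|p\|+R}{1+\|p\|R}$. Then the Poincar\'e perceptron performs at most
\begin{equation*}
\left(\frac{2R_p}{(1-R_p^2)\sinh\varepsilon}\right)^2
\end{equation*}
updates. In particular, when run repeatedly through the data, it classifies every point correctly after at most this many updates.
\end{theorem}

\textbf{Proof.} In the first two steps we fix a data point and drop its index.

\emph{Length.} Translation gives $d(0,u)=d(p,x)$, and this is at most $d(p,0)+d(0,x)$. By~\eqref{a:radius} and the addition formula for $\tanh$,
\begin{equation}\label{eq:triangle}
\|u\|\le\tanh\left(\tanh^{-1}\|p\|+\tanh^{-1}R\right)=R_p<1.
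\end{equation}
Hence~\eqref{eq:z} gives $\|z\|\le S:=2R_p/(1-R_p^2)$.

\emph{Progress.} By~\eqref{eq:H}, the translation maps $H_{w^\star,p}$ onto the flat set $P=\{q\in\B:\ip{q}{w^\star}=0\}$, so $d(u,P)\ge\varepsilon$ by~\eqref{a:margin}. Let $u'=u-2\ip{u}{w^\star}w^\star$ be the mirror image of $u$ in $P$. The reflection is orthogonal and fixes $P$, so $\sigma_{u'}=\sigma_u$ and $d(u',P)\ge\varepsilon$. Every path from $u$ to $u'$ meets $P$, and thus has length at least $2\varepsilon$. By~\eqref{eq:dist} and~\eqref{eq:z},
\begin{equation}\label{eq:mirror}
\cosh2\varepsilon\le1+\tfrac12\sigma_u^2\|u-u'\|^2=1+2\ip{z}{w^\star}^2.
\end{equation}
Since $\cosh2\varepsilon=1+2\sinh^2\varepsilon$, this inequality and~\eqref{a:sign} give $y\ip{z}{w^\star}\ge\sinh\varepsilon$.

\emph{Counting.} An update happens only when $y_i\ip{w}{z_i}\le0$. It therefore changes $\|w\|^2$ by $2y_i\ip{w}{z_i}+\|z_i\|^2\le S^2$, while it raises $\ip{w}{w^\star}$ by at least $\sinh\varepsilon$. After $k$ updates,
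\begin{equation*}
k\sinh\varepsilon\le\ip{w}{w^\star}\le\|w\|\le S\sqrt{k}.
\end{equation*}
Thus $k\le(S/\sinh\varepsilon)^2$. Every point presented after the last update is classified correctly. \hfill$\blacksquare$

\subsection{Discussion}
The proof is complete, and does not depend on the two remarks that follow. They show that the shortcuts lose nothing.

\textbf{The distance formula as a by-product.} For every $q\in P$ we have $d(u,u')\le d(u,q)+d(q,u')=2d(u,q)$. Together with the path argument, this gives $d(u,u')=2d(u,P)$. The computation in~\eqref{eq:mirror} then yields, for any unit vector $w^\star$,
\begin{equation}\label{eq:exact}
\sinh d(x,H_{w^\star,p})=|\ip{z}{w^\star}|.
\end{equation}
This recovers the formula of~\cite[Theorem~5]{ganea} in curvature $-1$, which the earlier proof takes as an input.

\textbf{Sharpness.} The familiar Euclidean example with orthogonal data points carries over. Take $p=0$, so that $R_p=R$. Suppose that $K=\lfloor(S/\sinh\varepsilon)^2\rfloor$ satisfies $1\le K\le n$, and let $x_i=Re_i$ for $1\le i\le K$, where the $e_i$ are the standard basis vectors. Then $z_i=Se_i$. For any labels, the unit vector $w^\star=K^{-1/2}\sum_iy_ie_i$ satisfies
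\begin{equation*}
y_i\ip{z_i}{w^\star}=S/\sqrt{K}\ge\sinh\varepsilon,
\end{equation*}
so Assumption~\ref{asp} holds by~\eqref{eq:exact}. Choosing each label to differ from the prediction forces $K$ updates. The integer part of the bound is thus attained for $p=0$ in high enough dimension.

\section{Conclusion}
We derived the convergence bound for the Poincar\'e perceptron from one triangle inequality, one reflection and the classical count of updates. The same reflection step can serve in the analysis of the second-order perceptron~\cite[Theorem~V.1]{pan}, whose proof uses hyperbolic geometry only through the inequality $y_i\ip{z_i}{w^\star}\ge\sinh\varepsilon$. The support vector machines and the strategic perceptron of~\cite{pan} are separate results, which we have not treated.

\end{document}
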